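# Bounding Signal Word Length Independently of the Horizon in Box-Constrained Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of fractional bits needed for the signals of a fixed-point constrained LQR controller. We assume a Schur-stable system, box input constraints and the Lyapunov terminal cost, with exact coefficients and bounded round-off in each computed entry. Let $n$ be the order of the transfer function, $m$ the number of inputs, $N$ the horizon and $\kappa$ the condition number of the Hessian's matrix symbol. The Fast Gradient Method computes every input to accuracy $\delta$ with
$$\log_2\big(\kappa\min\{\sqrt N,\kappa^{3n/4}\}/\delta\big)+O\big(n\log(n+1)+\log m\big)$$
fractional bits, however close the poles are to the unit circle. For large $\kappa$ and $N$ and small $\delta$, we construct systems with $3n+2$ inputs and a reference preview for which the leading term is necessary, up to $O(n)$ bits. This lower bound applies to every solver that sees only the rounded, normalized linear term of the quadratic program. The exponent $3n/4$ is therefore exact, and extremal eigenvalues alone cannot determine a horizon-independent word length.

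## I. Introduction

Embedded Model Predictive Control (MPC) is often implemented in fixed-point arithmetic, where each additional bit costs area and energy. The word length is chosen when the hardware is built, but the prediction horizon may be changed afterwards. A designer would therefore like one word length that is safe for every horizon.

McInerney, Kerrigan and Constantinides [1] used Toeplitz operators to bound the Hessian spectrum of the condensed Constrained Linear Quadratic Regulator (CLQR) independently of the horizon. They concluded by proposing that these bounds be used to size fixed-point hardware for all horizons at once. One obstacle remains. Round-off is bounded entry by entry, so its 2-norm can grow like $\sqrt N$, and a spectral argument passes this factor on to the applied input. This raises the question: how much of the factor $\sqrt N$ is real?

We show that, in the worst case, it is real until $N$ reaches about $\kappa^{3n/2}$, and that the growth then stops. Specifically, the largest amplification of entrywise errors is
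$$\kappa\min\{\sqrt N,\kappa^{3n/4}\},$$
up to factors depending only on $n$ and $m$. The upper bound holds for the Fast Gradient Method (FGM) [2] with its usual parameters. The lower bound uses $3n+2$ inputs and a reference preview, whose states are unreachable and are not counted in $n$. It also requires large $\kappa$ and $N$. At one fixed value of $\kappa$, it already grows exponentially with $n$. All results concern the rounding of signals, and not of the stored coefficients.

Prior work in [3] bounded the round-off error of FGM in the 2-norm, with a bound that grows with the number of decision variables. The Toeplitz structure was used in [4] to find the precision needed for the iteration to remain stable. Sizing rules for Dual Gradient Projection appear in [5], and a certification procedure for the proximal gradient method appears in [6]. Exponential decay of sensitivity [7]–[9] gives horizon-independent entrywise estimates, but their constants involve a bandwidth or the conditioning of the sparse optimality system. Our upper bound needs only $n$, $m$ and $\kappa$. We know of no earlier bound of this form, or of a matching lower bound.

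The closest classical result is due to Boyd and Doyle [10]: the peak gain of a stable scalar filter of order $n$ is at most $2n+1$ times its $H_\infty$ norm. For the solution map of the CLQR, active constraints turn this linear dependence on $n$ into an exponential one.

Our upper bound conjugates the Hessian by a weight, an idea due to Combes and Thomas [11]. The new ingredient is a weight with one plateau for each time scale of the system, whose norm is bounded independently of those time scales.

Section II states the problem, the round-off model and the example system. Section III constructs the weight. Sections IV and V give the upper and lower bounds, Section VI converts them into word lengths, and Section VII concludes.

### A. Notation

We write $A'$ for the transpose, $A^*$ for the conjugate transpose and $\mathbb T$ for the unit circle. The norm $\|\cdot\|$ is the 2-norm or the operator norm it induces, and $\|v\|_H^2:=v'Hv$. For an index set $\mathcal I$, $H_{\mathcal{II}}$ is the corresponding principal submatrix. A stable transfer function is identified with its convolution operator on $\ell^2(\mathbb Z)$, whose norm is the $H_\infty$ norm.

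## II. MPC Preliminaries

### A. CLQR Formulation

We consider the problem
$$
\begin{aligned}
\min_{u,x}\ \ &\tfrac12x_N'Px_N+\tfrac12\sum_{t=0}^{N-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}'W\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad W:=\begin{bmatrix}Q&S\\S'&R\end{bmatrix},\\
\text{s.t. }\ &x_{t+1}=Ax_t+Bu_t,\quad x_0=\hat x_0,\quad u_t\in[-1,1]^m .
\end{aligned}
$$
Eliminating the states gives
$$\min_{u\in\mathcal U}\ \tfrac12u'Hu+q'u,\qquad \mathcal U:=[-1,1]^{Nm},\tag{1}$$
where $q$ is linear in $\hat x_0$. We denote the minimizer by $u^\star(q)$.

Let $G_s(z):=(zI-A)^{-1}B$. Its *order* $n\ge1$ is the dimension of the reachable subspace. Unreachable states, such as a reference preview, affect $q$ but not $H$.

### B. Assumptions

**Assumption 1.** *The matrix $A$ is Schur-stable, $W\succ0$, and $P=A'PA+Q$.*

With this terminal cost and $\hat x_0=0$, the quantity $\frac12u'Hu$ is the infinite sum of the stage costs when $u_t=0$ for $t\ge N$. By Parseval's identity, $H$ is a truncated block Toeplitz matrix with symbol
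$$P_H(z):=\begin{bmatrix}G_s(z)\\I\end{bmatrix}^*W\begin{bmatrix}G_s(z)\\I\end{bmatrix}.$$

**Assumption 2.** *The constants $0<\mu<L$ satisfy $\mu I\preceq P_H(z)\preceq LI$ on $\mathbb T$. We set $\kappa:=L/\mu$.*

These are the horizon-independent spectral bounds studied in [1]. They give $\mu I\preceq H\preceq LI$ for all $N$.

### C. Solution Algorithm

Let $\alpha:=1/\sqrt\kappa$ and $\beta:=(1-\alpha)/(1+\alpha)$. Starting from any $u^{-1}=u^0\in\mathcal U$, FGM with round-off is
$$
\begin{aligned}
y^i&=u^i+\beta(u^i-u^{i-1})+\xi^i,\\
u^{i+1}&=\Pi_{\mathcal U}\big(y^i-(Hy^i+q)/L+\zeta^i\big),
\end{aligned}\tag{2}
$$
where $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. The errors are arbitrary subject to $\|\xi^i\|_\infty,\|\zeta^i\|_\infty\le\epsilon$.

As in [3], the linear term is stored in the normalized form $q/L$. Suppose that $q/L$ and the iterates have $b$ fractional bits, and that each inner product is accumulated exactly and rounded once to the nearest value. Then (2) holds with $\epsilon=2^{-b}$. The coefficients $H/L$ and $\beta$ are taken to be exact.

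### D. System for the Lower Bound

**System 1.** Fix integers $n\ge1$ and $p\ge3$, and a real number $\kappa\ge(8p)^4$. Set
$$K:=128p^4,\qquad T_0:=1,\qquad \tau_j:=8p^4T_{j-1},\qquad T_j:=p^2\tau_j\qquad(1\le j\le n).$$
The $m=3n+2$ inputs are $h_0$, the triples $(r_j,h_j,s_j)$, and an idle input $u_{\rm id}$. The scalar states $x_1,\dots,x_n$ and the signals $e_1,\dots,e_n$ obey
$$x_j^+=x_j+\frac{h_{j-1}+2r_j+h_j-x_j}{\tau_j},\qquad e_j:=x_j-r_j-h_j-s_j .$$
The quadratic form of $W$ is
$$\kappa u_{\rm id}^2+h_0^2+\sum_{j=1}^n\big(r_j^2+h_j^2+s_j^2+Ke_j^2\big).$$

For a horizon $N$, we append a preview register $w_0,\dots,w_{N-1}\in\mathbb R^m$ with $w_k^+=w_{k+1}$ and $w_{N-1}^+=0$. We add $2w_0'u+c\|w\|^2$ to the quadratic form, with $c$ large enough to keep it positive definite. The terminal cost is chosen as in Assumption 1.

## III. Weighted Spectral Properties

In this section, we find a weight that concentrates on one time instant while barely changing the Hessian.

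### A. Factorization of the Hessian

We use the Kalman–Yakubovich–Popov (KYP) lemma [12] in the following form. Let $(A,B)$ be controllable with $A$ Schur-stable, and let $\Xi$ be symmetric. If $[G_s;I]^*\,\Xi\,[G_s;I]\succeq0$ on $\mathbb T$, then some symmetric $X$ satisfies
$$\Xi+[A\ \ B]'X[A\ \ B]-\operatorname{diag}(X,0)\succeq0.\tag{3}$$

**Lemma 1.** *Under Assumptions 1 and 2, there is a real, stable, proper transfer function $G$ of order at most $n$ with $P_H=\mu I+G^*G$ on $\mathbb T$ and $\|G\|\le\sqrt{L-\mu}$. Hence $H=\mu I+\Gamma'\Gamma$, where $\Gamma$ is $G$ restricted to inputs supported on $\{0,\dots,N-1\}$.*

*Proof.* Restrict the system to its reachable subspace and take $\Xi=W-\operatorname{diag}(0,\mu I)$. Write the left side of (3) as $[C\ D]'[C\ D]$ and put $G:=CG_s+D$. Since $AG_s+B=zG_s$, the terms containing $X$ cancel on $\mathbb T$. This gives $G^*G=P_H-\mu I$. ∎

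The next lemma is the classical cascade realization of lossless systems (see [13]). We include its short proof.

**Lemma 2.** *Let $G$ be real, stable and proper, with order $r$ and $\|G\|\le1$. Then $G=E_1\Theta_r\cdots\Theta_1E_2$, where $E_1,E_2$ are constant contractions and each*
$$\Theta_k(z)=D_k+\frac{\chi_k\nu_k^*}{z-a_k}$$
*is unitary on $\mathbb T$. Here $a_k$ is a pole of $G$, and $\|\chi_k\|^2=\|\nu_k\|^2=1-|a_k|^2$.*

*Proof.* Take a minimal realization $(A,B,C,D)$ of $G$ and apply (3) with $\Xi=\operatorname{diag}(0,I)-[C\ D]'[C\ D]$. The matrix $Y:=-X$ satisfies $Y-A'YA\succeq C'C$, so $Y\succ0$ by observability. In the coordinates $Y^{1/2}x$, the system matrix $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ is a contraction.

A unitary change of state makes $A$ lower triangular. Every contraction is the upper-left block of a unitary matrix. Adding inputs and outputs therefore gives a unitary system matrix $U$ with the same $A$, whose transfer function contains $G$ as a block.

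The first row of $U$ has the form $(a_1,0,\nu_1^*)$. Complete $(a_1,\nu_1^*)$ to a unitary matrix $\left[\begin{smallmatrix}a_1&\nu_1^*\\\chi_1&D_1\end{smallmatrix}\right]$, which realizes $\Theta_1$. Extend this matrix by the identity on the other states and call the result $U_1$.

Then $UU_1^*$ is unitary with first row $(1,0,\dots,0)$, so it equals $\operatorname{diag}(1,\tilde U)$. Thus the system is $\Theta_1$ followed by the unitary system $\tilde U$, whose state matrix is the trailing block of $A$. Induction completes the proof. ∎

### B. A Weight for All Time Scales

**Theorem 1.** *Let $G$ be real, stable and proper with order at most $n$, and let $0<\theta\le1$. There is a positive sequence $(\omega_t)_{t\in\mathbb Z}$ with*
$$\omega_0\ge1,\qquad \|\omega\|\le\big(4(132n/\theta)^{3/2}\big)^n,$$
*such that the operator $\Omega$ of multiplication by $\omega$ satisfies*
$$\|\Omega G\Omega^{-1}-G\|\le\theta\|G\|,\qquad \|\Omega^{-1}G\Omega-G\|\le\theta\|G\|.$$

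*Proof.* See Appendix A. ∎

A single exponential weight must decay more slowly than the slowest pole, so its norm diverges as that pole approaches $\mathbb T$. The weight in Theorem 1 instead drops to a new plateau for each slower pole. A pole with time constant $\tau$ tolerates a plateau of length about $\tau/\theta$. It also tolerates a central peak whose norm is about $\theta\sqrt\tau$ times the plateau height. Each pole therefore multiplies $\|\omega\|$ by about $\theta^{-3/2}$, whatever the value of $\tau$.

## IV. Upper Bounds on Round-off Amplification

We apply Theorem 1 with $\theta$ of order $1/\sqrt\kappa$. Define
$$Z:=\min\Big\{\sqrt N,\ \big(2\cdot10^5\,n^{3/2}\kappa^{3/4}\big)^n\Big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for every horizon, every $q$ and every $i\ge0$, the iterates of (2) satisfy*
$$\|u^i-u^\star(q)\|_\infty\le\sqrt m\,Z\Big(4\sqrt{\kappa\,(1+\|q\|_\infty/L)}\;e^{-i/(4\sqrt\kappa)}+9\kappa\epsilon\Big).$$

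*Proof.* See Appendix B. ∎

The weight appears only in the analysis, so the algorithm is unchanged. The proof of Theorem 1 also shows that the outer exponent $n$ in $Z$ can be replaced by the number of distinct values of $\lceil-\log_2(1-|a|)\rceil$ over the poles $a$ of $G_s$. The bound is thus smaller for systems with few time scales.

To relate Theorem 2 to the Hessian itself, we note that any set of variables can be the set of unsaturated ones.

**Lemma 3.** *For every index set $\mathcal I$ there is a vector $\bar q$ with the following property. If $d$ is supported on $\mathcal I$ and $\|d\|\le\mu$, then $u^\star(\bar q+d)$ equals $-H_{\mathcal{II}}^{-1}d_{\mathcal I}$ on $\mathcal I$ and equals $1$ elsewhere.*

*Proof.* Let $\bar u$ be $0$ on $\mathcal I$ and $1$ elsewhere, and put $\bar q:=-H\bar u-L\bar u$. Since $\|H_{\mathcal{II}}^{-1}d_{\mathcal I}\|\le1$, the stated point is feasible. The gradient there is zero on $\mathcal I$, and each other entry is at most $L-L=0$. These are the optimality conditions for (1). ∎

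**Corollary 1.** *Under Assumptions 1 and 2, for all $q$, $\tilde q$ and $\mathcal I$,*
$$\|u^\star(q)-u^\star(\tilde q)\|_\infty\le\frac{9\sqrt m\,Z}{\mu}\|q-\tilde q\|_\infty,\qquad \|H_{\mathcal{II}}^{-1}\|_\infty\le\frac{9\sqrt m\,Z}{\mu}.$$

*Proof.* With $\xi^i=0$ and $\zeta^i=(q-\tilde q)/L$, iteration (2) is exact FGM for $\tilde q$, so it converges to $u^\star(\tilde q)$. Theorem 2 gives the first bound. The second follows from the first and Lemma 3. ∎

## V. Lower Bounds on Round-off Amplification

In this section, we show that System 1 attains the power of $\kappa$ in Corollary 1.

### A. Inverse of a Principal Submatrix

**Lemma 4.** *System 1 satisfies Assumption 1 and has order $n$. The extremal eigenvalues of its symbol are exactly $\mu=1$ and $L=\kappa$. Every $q\in\mathbb R^{Nm}$ is produced by some initial state.*

*Proof.* The poles are $1-1/\tau_j$ and, for the register, zero. The quadratic form vanishes only at the origin. Each $r_j$ drives $x_j$ alone and the register is unreachable, so the order is $n$.

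The filter $F_j(z):=1/(\tau_j(z-1)+1)$ satisfies $|F_j|\le1$ on $\mathbb T$. In the frequency domain,
$$e_j=F_jh_{j-1}+(2F_j-1)r_j+(F_j-1)h_j-s_j .$$
By Cauchy–Schwarz,
$$|e_j|^2\le15\big(|h_{j-1}|^2+|r_j|^2+|h_j|^2+|s_j|^2\big).$$
On the non-idle inputs, the symbol therefore lies between $I$ and $(1+30K)I\preceq\kappa I$. The eigenvalue $1$ occurs because the $n$ equations $e_j=0$ have $3n+1$ unknowns. The idle input supplies the eigenvalue $\kappa$.

Finally, the initial state with $x_j=0$ and $w_t=q_t$ produces the linear term $q$. ∎

**Theorem 3.** *Consider System 1 with $N\ge3T_n=3(8p^6)^n$. There is an index set $\mathcal I$ with $|\mathcal I|\le3T_n$ that contains the applied input $h_0(0)$, and for which the corresponding row of $H_{\mathcal{II}}^{-1}$ has 1-norm at least*
$$\rho:=\tfrac45\,(p^3/2)^n.$$

*Proof.* See Appendix C. ∎

The large weight $K$ keeps $e_j$ near zero, so whichever of $r_j,h_j,s_j$ is unsaturated must follow $x_j$. The set $\mathcal I$ frees these inputs in turn.

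1. While $r_j$ is free, the zero dynamics are unstable, and $x_j$ grows by the factor $p$.
2. While $h_j$ is free, $x_j$ is held nearly constant for $p^2$ time constants. Meanwhile $h_j$ charges the next, slower state.
3. While $s_j$ is free, $x_j$ decays at little cost.

Each state thus contributes a factor of order $p\cdot p^2$. This is of order $\kappa^{3/4}$ when $\kappa=(8p)^4$.

### B. Rounding of the Linear Term

By rounding to $b$ fractional bits, we mean any entrywise rule whose cells are intervals of length $2^{-b}$. This includes truncation and rounding to the nearest value.

**Theorem 4.** *Consider System 1 with $N\ge3(8p^6)^n$ and $0<\delta\le7^{-(n+1)}$. If*
$$2^b<\frac{\kappa\,(p^3/2)^n}{4\delta},$$
*then there are two initial states whose vectors $q/L$ agree after rounding to $b$ fractional bits, but whose optimal inputs $h_0(0)$ differ by at least $3\delta$.*

*Proof.* Take $\mathcal I$ and $\rho$ from Theorem 3, and $\bar q$ from Lemma 3. Put $\eta:=3\delta/\rho$. The hypothesis on $b$ gives $\eta<L2^{-b}$. For each $k\in\mathcal I$, we can therefore choose a closed interval of length $\eta$ that contains $\bar q_k$ and lies in one rounding cell, scaled by $L$.

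Let $q^+_k$ and $q^-_k$ be its endpoints, ordered so that $q_k^+-q_k^-$ has the sign of entry $k$ of the row in Theorem 3. Off $\mathcal I$, set $q^\pm=\bar q$. The vectors $q^\pm/L$ have the same rounding, and
$$\|q^\pm-\bar q\|\le\eta\sqrt{3T_n}=\tfrac{15\sqrt3}{4}\,(4\sqrt2)^n\,\delta\le1 .$$
By Lemma 3, the two values of $h_0(0)$ differ by at least $\eta\rho=3\delta$. By Lemma 4, both linear terms come from initial states. ∎

No solver that sees only the rounded vector can be within $\delta$ of both answers. This holds however many iterations it performs, and even if its internal arithmetic is exact.

## VI. Word Length

We now combine the two bounds. Define
$$b_0:=\log_2\frac{\kappa\min\{\sqrt N,\kappa^{3n/4}\}}{\delta}.$$

**Corollary 2.** *The following statements hold.*

*(a) Under Assumptions 1 and 2, iteration (2) with $\epsilon=2^{-b}$ computes all inputs to accuracy $\delta$ if*
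$$b\ge b_0+\tfrac32n\log_2n+18n+\tfrac12\log_2m+5,$$
$$i\ge4\sqrt\kappa\,\ln\Big(8Z\sqrt{m\kappa(1+\|q\|_\infty/L)}\,/\delta\Big).$$

*(b) Let $\kappa\ge24^4$, $N\ge3\cdot5832^n$ and $\delta\le7^{-(n+1)}$. There is a system of order $n$, with $3n+2$ inputs, a preview register and symbol condition number $\kappa$, with the following property. Any solver that sees only $q/L$ rounded to $b$ fractional bits, and finds the first input to accuracy $\delta$ for every initial state, has*
$$b\ge b_0-12n-2 .$$

*Proof.* The conditions in (a) make each of the two terms in Theorem 2 at most $\delta/2$.

For (b), let $p$ be the largest integer with $(8p)^4\le\kappa$ and $3(8p^6)^n\le N$. Then $p\ge3$, and $4p/3\ge p+1$ violates one of these two inequalities. In either case,
$$(p^3/2)^n\ge2^{-12n}\min\{\sqrt N,\kappa^{3n/4}\}.$$
Theorem 4 gives the result. ∎

For fixed $n$, the worst case has two regions. While $N\ll\kappa^{3n/2}$, each doubling of the horizon costs half a bit, up to a bounded total offset. Once $N\gg\kappa^{3n/2}$, the horizon no longer matters and the word length is
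$$\Big(1+\frac{3n}{4}\Big)\log_2\kappa+\log_2\frac1\delta+O_n(1).$$

Taking $p=3$ in Theorem 4 keeps the extremal eigenvalues fixed at $1$ and $24^4$, while the necessary word length grows by at least $\log_2(27/2)>3$ bits per reachable state. No horizon-independent sizing rule can therefore depend only on $\mu$, $L$ and $\delta$. Allowing an extra term proportional to $\log m$ or $\log n$ does not change this.

## VII. Conclusions

We have shown that the horizon-independent hardware sizing proposed in [1] is possible for the signals of FGM, uniformly over the pole locations. It requires the order of the system in addition to the spectral bounds. In the worst case, each reachable state adds $\frac34\log_2\kappa$ bits to leading order, and no solver that reads the rounded linear term can avoid this.

The constants have not been optimized, so the results identify growth rates rather than practical bit counts. For fixed large $\kappa$, a gap remains between $\Omega(n)$ and $O(n\log n)$ bits. The lower bound uses several inputs and a preview, and we have not determined the exponent for single-input systems or for regulation without unreachable states. Rounding of the coefficients is a separate problem, which is studied in [4].

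## Appendix: Proofs

### A. Proof of Theorem 1

Normalize $\|G\|=1$ and factor $G$ by Lemma 2. Assign to each pole $a$ the least $\tau\in\{1,2,4,\dots\}$ with $\tau\ge1/(1-|a|)$. Then $1-|a|^2\le4/\tau$ and $|a|\le e^{-1/\tau}$. At lag $d\ge1$, the impulse response of the corresponding factor has norm
$$(1-|a|^2)|a|^{d-1}\le\frac{11}{\tau}e^{-d/\tau}.\tag{4}$$
Let $\tau_1<\dots<\tau_\ell$ be the distinct assigned values, so that $\ell\le n$ and $\tau_{j+1}\ge2\tau_j$. If $G$ is constant, take $\ell=1$ and $\tau_1=1$.

**The weight.** Put $M:=132n/\theta$ and $\Lambda:=4M^{3/2}$, and define
$$\phi_j(t):=e^{-|t|/(M\tau_j)},\qquad c_j:=\frac{M\Lambda^{j-1}}{\sqrt{\tau_j}},\qquad \omega:=\mathbf 1_{\{0\}}+\sum_{j=1}^\ell c_j\phi_j .$$
For $j<k$, we have $(\phi_j/\phi_k)^2\le\phi_j$. Also $\phi_j^2\le\phi_j$ and $\sum_t\phi_j(t)\le3M\tau_j$. Hence both $\|c_j\phi_j/\phi_k\|$ and $\|c_j\phi_j\|$ are at most
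$$\sqrt3\,M^{3/2}\Lambda^{j-1}\le\Lambda^j/2.$$
Since $1+\sum_{j<k}\Lambda^j/2\le\Lambda^{k-1}$, we obtain $\|\omega\|\le\Lambda^\ell\le\Lambda^n$. Moreover, the function $f_k:=\mathbf 1_{\{0\}}+\sum_{j<k}c_j\phi_j$ satisfies
$$\|\psi\|\le\frac{\sqrt{\tau_k}}{M},\qquad\text{where }\psi:=\frac{f_k}{c_k\phi_k}.\tag{5}$$

**One factor.** Let $\Theta$ be a factor with assigned value $\tau=\tau_k$, and let $d:=|t-s|$. Between $s$ and $t$, every term of $\omega-f_k$ changes by a factor of at most $e^{d/(M\tau)}$. Using also $\omega_s\ge c_k\phi_k(s)$, we find
$$
\begin{aligned}
\frac{|\omega_t-\omega_s|}{\omega_s}&\le e^{d/(M\tau)}-1+\frac{f_k(t)+f_k(s)}{c_k\phi_k(s)}\\
&\le e^{d/(2\tau)}\Big(\frac d{M\tau}+\psi_t+\psi_s\Big).
\end{aligned}
$$
The last expression is symmetric in $t$ and $s$. The blocks of $\Omega^{\pm1}\Theta\Omega^{\mp1}-\Theta$ vanish for $t\le s$. By (4), for $t>s$ their norms are at most
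$$\frac{11}\tau e^{-d/(2\tau)}\Big(\frac d{M\tau}+\psi_t+\psi_s\Big).$$

The first term is a convolution kernel. Since $\sum_{d\ge1}de^{-d/(2\tau)}\le4\tau^2$, its operator norm is at most $44/M$. By (5) and $\sum_{d\ge1}e^{-d/\tau}\le\tau$, each of the other two terms has Hilbert–Schmidt norm at most $11/M$. Therefore
$$\|\Omega^{\pm1}\Theta\Omega^{\mp1}-\Theta\|\le66/M=\theta/(2n).$$

**The product.** Conjugation respects products and leaves constant matrices unchanged. Each factor has norm one, so
$$\|\Omega^{\pm1}G\Omega^{\mp1}-G\|\le\big(1+\theta/(2n)\big)^n-1\le\theta.\qquad∎$$

### B. Proof of Theorem 2

Fix a time $t_0$ in the horizon and put $\theta:=1/(10\sqrt\kappa)$. If $Z=\sqrt N$, take $\Omega=I$. Otherwise, apply Theorem 1 to the function $G$ of Lemma 1, and shift the weight so that it is centered at $t_0$. Note that $4\cdot1320^{3/2}<2\cdot10^5$.

In both cases, the weight at $t_0$ is at least one, and
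$$\|\Omega w\|\le\sqrt m\,Z\|w\|_\infty\quad\text{for all }w\in\mathbb R^{Nm}.\tag{6}$$
It suffices to bound $\|\Omega(u^i-u^\star)\|$.

**The weighted Hessian.** Let $\gamma:=\sqrt{L-\mu}$ and $\Gamma_\pm:=\Omega^{\pm1}\Gamma\Omega^{\mp1}$, so that $\|\Gamma_\pm-\Gamma\|\le\theta\gamma$. Define
$$\hat\Gamma:=\frac{\Gamma_+}{1+\theta},\qquad \hat H:=\mu I+\hat\Gamma'\hat\Gamma .$$
Then $\mu I\preceq\hat H\preceq LI$, and
$$\Omega H\Omega^{-1}=\mu I+\Gamma_-'\Gamma_+=\hat H+\Delta,\qquad \Delta:=\big(\theta\Gamma_-+\Gamma_--\Gamma_++\theta\hat\Gamma\big)'\hat\Gamma .$$
The operator in parentheses has norm at most $5\theta\gamma\le\sqrt\mu/2$. Hence
$$\|\Delta y\|\le\tfrac12\sqrt\mu\,\|\hat\Gamma y\|\quad\text{for all }y,\qquad \|\Delta\|\le L/2.\tag{7}$$

**The weighted iteration.** Put $g:=\Omega(Hu^\star+q)$ and $\hat{\mathcal U}:=\Omega(\mathcal U-u^\star)$. Optimality over a box holds entry by entry, so $g'w\ge0$ for all $w\in\hat{\mathcal U}$. Thus
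$$f(w):=\tfrac12\|w\|_{\hat H}^2+g'w\ \ge\ \tfrac\mu2\|w\|^2\quad\text{on }\hat{\mathcal U}.$$

Write $u^-,u,u^+$ for three consecutive values of $\Omega(u^i-u^\star)$. Projection onto a box commutes with positive diagonal scaling, so (2) becomes
$$y=u+\beta(u-u^-),\qquad u^+=\Pi_{\hat{\mathcal U}}\big(y-(\nabla f(y)+\eta)/L\big),\qquad \eta:=\Delta y+d,$$
where
$$d:=-(LI-\hat H-\Delta)\Omega\xi^i-L\Omega\zeta^i.$$
By (6) and (7), $\|d\|\le\bar d:=3L\epsilon\sqrt m\,Z$.

**Decrease.** We use the standard Lyapunov function for FGM [14], and carry the error term in the manner of [15]. Let
$$v:=u^-+(u-u^-)/\alpha,\qquad V:=f(u)+\tfrac\mu2\|v\|^2,$$
and let $v^+,V^+$ be their next values.

The projection inequality and $\hat H\preceq LI$ give, for any $w\in\hat{\mathcal U}$,
$$f(u^+)\le f(w)-\tfrac12\|w-y\|_{\hat H}^2+\tfrac L2\big(\|w-y\|^2-\|w-u^+\|^2\big)+\eta'(w-u^+).\tag{8}$$
Take $w:=(1-\alpha)u$, which is feasible because $0\in\hat{\mathcal U}$. Direct calculation gives
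$$u^+-w=\alpha v^+,\qquad y-w=\alpha\big((1-\alpha)v+\alpha y\big),$$
$$f(w)-\tfrac12\|w-y\|_{\hat H}^2=(1-\alpha)f(u)-\tfrac{1-\alpha}2\|u-y\|_{\hat H}^2-\tfrac\alpha2\|y\|_{\hat H}^2 .$$
Substitute these into (8). Using $L\alpha^2=\mu$, convexity of $\|\cdot\|^2$ and $\|y\|_{\hat H}^2=\mu\|y\|^2+\|\hat\Gamma y\|^2$, we obtain
$$V^+\le(1-\alpha)V-\tfrac\alpha2\|\hat\Gamma y\|^2-\alpha\,\eta'v^+ .$$

By (7) and Young's inequality,
$$|\eta'v^+|\le\tfrac12\|\hat\Gamma y\|^2+\tfrac\mu4\|v^+\|^2+\frac{2\bar d^2}\mu .$$
Since $\frac\mu4\|v^+\|^2\le\frac12V^+$, it follows that
$$(1-\alpha/2)V^+\le(1-\alpha)V+2\alpha\bar d^2/\mu.$$
Because $(1-\alpha)/(1-\alpha/2)\le e^{-\alpha/2}$, iterating gives
$$V_i\le e^{-\alpha i/2}V_0+4\bar d^2/\mu .$$

**Initial value.** Initially $v=u$. By (6) and (7),
$$\|u\|\le2\sqrt m\,Z,\qquad \|g\|\le(2L+\|q\|_\infty)\sqrt m\,Z.$$
Thus $V_0\le L\|u\|^2+\|g\|\|u\|\le8mZ^2(L+\|q\|_\infty)$. The inequality $\|\Omega(u^i-u^\star)\|^2\le2V_i/\mu$, together with $3\sqrt8<9$, gives the stated bound at time $t_0$. Since $t_0$ was arbitrary, the proof is complete. ∎

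### C. Proof of Theorem 3

**The index set.** Let $\mathcal H_0:=\{0\}$. For $j=1,\dots,n$, define three consecutive windows of time:

- $\mathcal A_j$ starts at the instant $t_j$ just after $\mathcal H_{j-1}$. Its length is the least integer for which $g_j:=(1+1/\tau_j)^{|\mathcal A_j|}\ge p$.
- $\mathcal H_j$ consists of the next $T_j$ instants.
- $\mathcal D_j$ consists of the $T_j$ instants after $\mathcal H_j$.

Let $\mathcal I$ contain $h_0(0)$ and, for each $j$, the input $r_j$ on $\mathcal A_j$, the input $h_j$ on $\mathcal H_j$ and the input $s_j$ on $\mathcal D_j$.

Bernoulli's inequality gives $|\mathcal A_j|\le p\tau_j\le T_j/3$. Since $T_j\ge5832\,T_{j-1}$, we have $|\mathcal I|\le3T_n\le N$. In particular, all windows lie within the horizon. Also $p\le g_j\le1.002p$.

Let $v$ minimize $v'Hv$ over the inputs supported on $\mathcal I$ with $h_0(0)=1$. By the Lagrange condition, the required row of $H_{\mathcal{II}}^{-1}$ is $v_{\mathcal I}'/(v'Hv)$. We will show that
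$$v'Hv\le5/4,\qquad \|v\|_1\ge(p^3/2)^n.\tag{9}$$

**Splitting the cost.** From time $t_j$ onwards, $h_{j-1}$ is zero, so the states $x_j,\dots,x_n$ are decoupled from the earlier ones. At time $t_j$, the states $x_{j+1},\dots,x_n$ are zero. Given $X_j:=x_j(t_j)$, the optimal inputs with subscripts at least $j$ therefore minimize
$$\sum_{t\ge t_j}\ \sum_{k\ge j}\big(r_k^2+h_k^2+s_k^2+Ke_k^2\big).$$
The minimizer is linear in $X_j$, and the minimum has the form $P_jX_j^2$.

Abbreviate $\tau=\tau_j$, $T=T_j$ and $g=g_j$. Eliminating the free input in each window gives
$$
x_j^+=\begin{cases}(1+1/\tau)x_j-2e_j/\tau&\text{on }\mathcal A_j,\\ x_j-e_j/\tau&\text{on }\mathcal H_j,\\ (1-1/\tau)x_j&\text{from the start of }\mathcal D_j\text{ onwards.}\end{cases}\tag{10}
$$

**Upper bound on the cost.** We prove $P_j\le2p^4\tau_j$ by backward induction. Take $X_j=1$. Choose $e_j=0$ on all three windows, and choose the inputs with larger subscripts optimally.

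By (10), the inputs $r_j$, $h_j$ and $s_j$ cost at most $g^2\tau/2$, $g^2T$ and $g^2\tau$, respectively. After $\mathcal D_j$, the signal $e_j=x_j$ costs at most
$$Kg^2\tau e^{-2p^2}\le10^{-4}g^2T.$$

If $j<n$, then $0\le x_{j+1}\le gT/\tau_{j+1}=g/(8p^4)$ up to time $t_{j+1}$. The later states therefore add at most
$$(KT+P_{j+1})\frac{g^2}{64p^8}\le\Big(\frac2{p^4}+\frac14\Big)g^2T .$$
Since $T=p^2\tau$ and $p\ge3$, the total is at most $1.5g^2T\le2p^4\tau$. This completes the induction.

As $X_1=1/\tau_1$, we obtain
$$v'Hv=1+P_1/\tau_1^2\le5/4.$$

**Lower bound on the growth.** Consider the optimal inputs for $X_j=1$, and let $\|e_j\|$ be the norm over $t\ge t_j$. The cost bound gives $K\|e_j\|^2\le2p^4\tau$, so
$$\|e_j\|\le\sqrt\tau/8 .$$
By (10) and Cauchy–Schwarz, the value of $x_j$ at the start of $\mathcal H_j$ is at least
$$g-\frac2\tau\cdot g\sqrt{\frac\tau2}\cdot\frac{\sqrt\tau}8\ \ge\ 0.82p .$$
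During $\mathcal H_j$, it changes by at most $\sqrt T\,\|e_j\|/\tau\le p/8$. Hence $x_j\ge0.69p$ throughout that window.

On $\mathcal H_j$ we have $h_j=x_j-e_j$. For any coefficients $\lambda_t\in[0.99,1]$, it follows that
$$\sum_{t\in\mathcal H_j}\lambda_th_j(t)\ \ge\ 0.68\,pT-\frac{\sqrt{T\tau}}8\ \ge\ \frac{p^3\tau}2 .\tag{11}$$

For $j<n$, the quantity $\tau_{j+1}X_{j+1}$ is a sum of this form, with
$$\lambda_t=(1-1/\tau_{j+1})^{t_{j+1}-1-t}\ge1-\frac1{8p^4}\ge0.99 .$$
By linearity, $\tau_{j+1}X_{j+1}\ge(p^3/2)\,\tau_jX_j$ whenever $X_j>0$.

Start from $\tau_1X_1=1$, and finish with (11) for $j=n$ and $\lambda_t=1$. This gives
$$\|v\|_1\ge\sum_{t\in\mathcal H_n}h_n(t)\ge(p^3/2)^n,$$
which proves (9) and the theorem. ∎
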